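# Tractable inheritance in ontologies: a complexity-theoretic characterization of the skeptical closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The skeptical closure of Giordano and Gliozzi refines the rational closure by building a single base of defaults, and it stops at the first rank with an unresolved conflict. We ask whether an efficient construction could go further. We consider all closures that are sound for the multipreference closure, satisfy Left Logical Equivalence, and keep their conclusions when independent copies of the knowledge base and of the premise are added. If such a closure draws even one conclusion outside the skeptical closure, then it is coNP-hard on a class of inputs where ranks and compatibility checks take polynomial time. Hence, unless P = NP, the skeptical closure is the strongest of these closures that is tractable whenever ranks and checks are. If the closure also depends only on the ranks and on the outcomes of the checks, hardness already holds for Horn knowledge bases. For procedures that use nothing else, we obtain an exponential lower bound with no complexity assumption.

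## 1 Introduction

Ontologies describe classes whose typical properties admit exceptions, and they are often large. A method for handling exceptions must therefore support inheritance at a moderate cost.

The rational closure [21, 16] needs only polynomially many calls to a monotonic reasoner, but a subclass that is exceptional in one respect loses all the typical properties of its superclass. The lexicographic closure [20, 8] and the multipreference closure, or MP-closure [14, 15], remove this defect. They do so by reasoning over all the preferred consistent sets of defaults, called *bases*, which may be exponentially many.

Giordano and Gliozzi [14] proposed the *skeptical closure* as a compromise. It goes through the defaults by decreasing rank, drops those that are overridden, and keeps the others if they are jointly compatible with the concept in the query. At the first rank where they are not, it stops. As its authors point out, this loses plausible conclusions. Suppose that students are typically young and pay no taxes, while employees typically pay taxes. The conflict about taxes prevents the conclusion that working students are young, although every base supports it.

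In this paper we ask whether this stopping rule can be improved without losing efficiency. Any particular example can be handled by treating small inputs by brute force, so some uniformity must be required. We call a closure *admissible* if:

- its conclusions belong to the MP-closure;
- it satisfies Left Logical Equivalence;
- its conclusions survive the addition of copies of the knowledge base and of the premise, written in disjoint vocabularies.

We assume nothing about how the closure is defined. In particular, it need not be given by a base.

Our main result is a dichotomy. *An admissible closure is either contained in the skeptical closure, or it is coNP-hard on a class of inputs where ranks and compatibility checks take polynomial time.* The whole MP-closure is in coNP on such classes, so the first conclusion beyond the skeptical closure already carries the full worst-case cost. Unless P = NP, the skeptical closure is thus the greatest admissible closure that is polynomial on all such classes.

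We then consider admissible closures that depend only on the ranks and on the outcomes of the checks, as the usual constructions do. Any of them that goes beyond the skeptical closure is coNP-hard on Horn inputs and $\Pi_2^p$-hard on propositional ones. A procedure that computes it from ranks and checks alone needs exponentially many checks.

Section 2 recalls the closures, and Section 3 introduces the postulates. Section 4 proves the dichotomy. Sections 5 and 6 treat Horn knowledge bases and the number of checks. Section 7 restates the characterization in terms of the lexicographic closure and examines the postulates. Section 8 discusses related work.

## 2 The rational closure and its refinements

We work in the logic $\mathcal{ALC}+\mathbf T_R$ of [16]. A TBox $\mathcal T$ is a finite list of *strict inclusions* $C\sqsubseteq F$ and *defaults* $\mathbf T(C)\sqsubseteq F$, where $C$ and $F$ are $\mathcal{ALC}$ concepts. Repeated occurrences count as different defaults. ABoxes play no role here.

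An interpretation is an $\mathcal{ALC}$ interpretation with a modular, well-founded strict order on its domain. Equivalently, the domain is divided into well-ordered levels. The concept $\mathbf T(C)$ denotes the minimal instances of $C$.

A concept $X$ is *exceptional* for a TBox $E$ if $E\models\mathbf T(\top)\sqsubseteq\neg X$. Let $E_0=\mathcal T$. Let $E_{j+1}$ consist of the strict inclusions and of those defaults of $E_j$ whose antecedent is exceptional for $E_j$. Let $n$ be least with $E_n=E_{n+1}$, and write $E_\infty=E_n$.

For $j<n$, the nonempty set $\mathcal D_j=E_j\setminus E_{j+1}$ consists of the defaults of *rank* $j$. Let $\mathcal D=\mathcal D_0\cup\dots\cup\mathcal D_{n-1}$. For $S\subseteq\mathcal D$, we write $S_j$, $S_{>j}$ and $S_{\ge j}$ for its parts of the indicated ranks. The *materialization* $\widetilde S$ is the conjunction of the concepts $\neg C\sqcup F$ for $\mathbf T(C)\sqsubseteq F$ in $S$.

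**Definition 1 (Compatibility).** A set $S\subseteq\mathcal D$ is *compatible* with $X$ if $X$ is not exceptional for $E_\infty\cup S$. The family of these sets is denoted by $\mathit{Comp}(X)$.

This family is closed under subsets, and $\mathit{Comp}(X\sqcup X')=\mathit{Comp}(X)\cup\mathit{Comp}(X')$.

Compatibility reduces to classical satisfiability. This is essentially known (see [14, Section 6] and [10, Section 2.2]), and we prove the form we need. Let $\Sigma$ consist of the strict inclusions and of $C\sqsubseteq\bot$ for each default $\mathbf T(C)\sqsubseteq F$ in $E_\infty$.

**Lemma 1.** *$S\in\mathit{Comp}(X)$ if and only if $X\sqcap\widetilde S$ is satisfiable with respect to $\Sigma$.*

*Proof.* ($\Rightarrow$) Take a model of $E_\infty\cup S$ with a minimal element $x$ in $X$. As $x$ is typical of every concept it belongs to, it is in $\widetilde S$.

Suppose that the model violates $\Sigma$. Let $y$ be minimal in the union of the antecedents of the defaults in $E_\infty$, and merge all levels up to that of $y$. The order on this union is unchanged, so we still have a model of $E_\infty$. In it, one of these antecedents has an instance of the lowest level. This contradicts $E_n=E_{n+1}$.

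($\Leftarrow$) Take a model of $\Sigma$ with an element $x$ in $X\sqcap\widetilde S$. By the first part, for each default of rank $j$ with antecedent $C$ there is a model of $\Sigma$ with an instance of $C\sqcap\widetilde{\mathcal D_{\ge j}}$. Form the disjoint union of all these models. Give $x$ level $0$. Give any other element level $1+j$, for the least $j\le n$ such that it belongs to $\widetilde{\mathcal D_{\ge j}}$.

The result satisfies $\Sigma$, and hence $E_\infty$. Let $\mathbf T(C)\sqsubseteq F$ be in $S_j$. If $x$ is in $C$, it is the only typical instance of $C$, and it is in $F$. Otherwise the typical instances of $C$ have level at most $1+j$, so they belong to $\widetilde{\mathcal D_{\ge j}}$ and hence to $F$. ∎

Without roles, one-element models suffice. In that case $X$ is not exceptional for $E$ exactly when some propositional valuation satisfies $X$ and all the inclusions of $E$, read as implications.

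**Definition 2 (Instances and checks).** An *instance* $I=(\mathcal T,B,Q)$ consists of a TBox and a query $\mathbf T(B)\sqsubseteq Q$. Its *profile* consists of the partition $\mathcal D_0,\dots,\mathcal D_{n-1}$ and the two families
$$\mathcal C=\mathit{Comp}(B),\qquad \mathcal N=\mathit{Comp}(B\sqcap\neg Q)\subseteq\mathcal C .$$
A *check* is a question "$S\in\mathcal C$?" or "$S\in\mathcal N$?". A *closure* is any set of instances, regarded as those whose query it accepts.

Thus $\mathcal N$ contains the compatible sets that do *not* yield $Q$. By Lemma 1, the standard closures can be stated in terms of the profile. If $\mathcal C=\emptyset$, that is, if $B$ has infinite rank, the instance belongs to all four closures below.

**Definition 3 (Bases).** Assume $\mathcal C\neq\emptyset$.

- The *rational base* is $\mathcal D_{\ge k}$, where $k$, the rank of $B$, is least with $\mathcal D_{\ge k}\in\mathcal C$.
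- A set $S'$ is *preferred* to $S$ if, for some $j$, $S'_{>j}=S_{>j}$ and $S'_j\supsetneq S_j$. An *MP-base* is a member of $\mathcal C$ to which no member of $\mathcal C$ is preferred.
- A *lexicographic base* is a member $S$ of $\mathcal C$ that maximizes $(|S_{n-1}|,\dots,|S_0|)$ lexicographically.
- The *skeptical base* $G$ is built from $G=\emptyset$. For $j=n-1,\dots,0$, let $V_j=\{d\in\mathcal D_j\mid G\cup\{d\}\in\mathcal C\}$. If $G\cup V_j\in\mathcal C$, add $V_j$ to $G$ and call rank $j$ *completed*. Otherwise stop, and call $j$ the *critical rank*.

The closures $\mathrm{RC}$, $\mathrm{MP}$, $\mathrm{LC}$ and $\mathrm{Sk}$ consist of the instances in which no base of the respective kind belongs to $\mathcal N$.

The skeptical construction adds all the defaults of rank at least $k$, so it agrees with that of [14], which starts from $E_k$. If $c$ is the critical rank, we call *alternative* any maximal $U\subseteq\mathcal D_c$ with $G\cup U\in\mathcal C$.

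**Example 1** ([14, Example 8])**.** Let $I_0$ have the defaults

- $d_1$: $\mathbf T(\mathit{Student})\sqsubseteq\mathit{Young}$
- $d_2$: $\mathbf T(\mathit{Student})\sqsubseteq\neg\mathit{PayTaxes}$
- $d_3$: $\mathbf T(\mathit{Employee})\sqsubseteq\mathit{PayTaxes}$

and the query $\mathbf T(\mathit{Student}\sqcap\mathit{Employee})\sqsubseteq\mathit{Young}$. All three defaults have rank $0$. The family $\mathcal C$ consists of the sets that do not contain both $d_2$ and $d_3$, and $\mathcal N=\{\emptyset,\{d_2\},\{d_3\}\}$. Rank $0$ is critical and $G=\emptyset$. The alternatives $\{d_1,d_2\}$ and $\{d_1,d_3\}$ are also the MP-bases. Hence $I_0\in\mathrm{MP}\setminus\mathrm{Sk}$.

**Lemma 2.** *Assume $\mathcal C\ne\emptyset$.*

*(a) Every MP-base agrees with $G$ on the completed ranks.*

*(b) If there is a critical rank, there are at least two alternatives. Distinct alternatives $U,U'$ satisfy $G\cup U\cup U'\notin\mathcal C$.*

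*(c) Let $c$ be the critical rank, let $\mathcal C'\subseteq\mathcal C$, and let $X\in\mathcal C'$ satisfy $G\subseteq X\subseteq G\cup\mathcal D_c$. Then $X$ is contained in some $M\in\mathcal C'$ to which no member of $\mathcal C'$ is preferred.*

*Proof.* For each completed rank $j$, the definition of $V_j$ gives
$$S\in\mathcal C\ \text{ and }\ S_{>j}=G_{>j}\quad\Longrightarrow\quad S_j\subseteq G_j. \tag{1}$$

(a) If $M\in\mathcal C$ differs from $G$ on a completed rank, apply (1) at the highest such rank. It shows that $G$ is preferred to $M$.

(b) Each member of $V_c$ lies in an alternative, but no alternative contains $V_c$. The second claim follows from maximality.

(c) Choose $M$ most preferred among the members of $\mathcal C'$ that contain $X$. By (1) and downward induction, $M_{>c}=G$. Suppose that $M'\in\mathcal C'$ is preferred to $M$, with highest difference at rank $j$. Then (1) excludes $j>c$. Hence $M'\supseteq M_{\ge c}\supseteq X$, contrary to the choice of $M$. ∎

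The rational base is contained in $G$, which is contained in every MP-base. Every lexicographic base is an MP-base. Therefore $\mathrm{RC}\subseteq\mathrm{Sk}\subseteq\mathrm{MP}\subseteq\mathrm{LC}$.

## 3 Admissible closures

We write $X^i$ for the $i$-th copy of a concept, a TBox or a set of defaults $X$. It is obtained by attaching the index $i$ to every concept name and role name.

**Definition 4 (Replicas).** For $m\ge1$, the $m$-th *replica* of $I=(\mathcal T,B,Q)$ is $I^{[m]}=(\mathcal T^*,B^*,Q^0)$, where
$$\mathcal T^*=\mathcal T^0\cup\dots\cup\mathcal T^m,\qquad B^*=B^0\sqcap\dots\sqcap B^m .$$

A replica asks the original question in copy $0$, in the presence of $m$ unrelated copies of the same situation. We mark its components with a star. For a set $S$ of its defaults, $S[i]$ denotes the set of defaults of $\mathcal T$ whose $i$-th copy is in $S$.

**Lemma 3.** *(a) Let the pairs $(F_i,X_i)$, each consisting of a TBox and a concept, be finitely many and have pairwise disjoint vocabularies. The conjunction of the $X_i$ is non-exceptional for $\bigcup_iF_i$ if and only if each $X_i$ is non-exceptional for $F_i$.*

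*(b) Each copy of a default has in $\mathcal T^*$ the rank of the original. For concepts $X_0,\dots,X_m$, a set $S$ is compatible with $X_0^0\sqcap\dots\sqcap X_m^m$ if and only if $S[i]\in\mathit{Comp}(X_i)$ for all $i$. In particular,*
$$\mathcal C^*=\{S\mid S[i]\in\mathcal C\text{ for all }i\},\qquad \mathcal N^*=\{S\in\mathcal C^*\mid S[0]\in\mathcal N\}.$$

*(c) If $\mathcal C\neq\emptyset$, then $G^*=G^0\cup\dots\cup G^m$, and the replica has the same critical rank as $I$, if any.*

*Proof.* (a) A model of the union is a model of each $F_i$, which gives one direction. For the other, take for each $i$ a model of $F_i$ with a minimal element in $X_i$, and form the product of the domains. Interpret the concept names of the $i$-th vocabulary on the $i$-th coordinate. Let its roles act on that coordinate and leave the others fixed. Every concept in this vocabulary is then evaluated on the $i$-th coordinate.

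Order the tuples lexicographically by the levels of their coordinates. This order is modular and well-founded. If $C$ is in the $i$-th vocabulary, the $i$-th coordinate of a minimal instance of $C$ is itself a minimal instance of $C$. So the product satisfies every $F_i$. The tuple of the chosen elements is minimal and belongs to every $X_i$.

(b) We show by induction that $E_j^*=E_j^0\cup\dots\cup E_j^m$. By (a), $C^i$ is non-exceptional for this union exactly when both $C$ and $\top$ are non-exceptional for $E_j$. The condition on $C$ implies that on $\top$, and the induction step follows. The claim about compatibility is another application of (a).

(c) By (b), the construction takes the same step in every copy at each rank. ∎

**Definition 5 (Admissible closures).** A closure $\Gamma$ is *admissible* if it satisfies the following postulates.

- *Soundness:* $\Gamma\subseteq\mathrm{MP}$.
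- *Left Logical Equivalence (LLE):* if $(\mathcal T,B,Q)\in\Gamma$ and $B'$ is logically equivalent to $B$, then $(\mathcal T,B',Q)\in\Gamma$.
- *Replication:* if $I\in\Gamma$, then $I^{[m]}\in\Gamma$ for all $m\ge1$.

LLE is one of the basic rules of Kraus, Lehmann and Magidor [19]. Replication is a very restricted form of syntax splitting [17]: the only unrelated information that must be harmless consists of copies of the instance itself.

Some of our results use stronger forms of LLE.

**Definition 6.** A closure $\Gamma$ satisfies *Forgetting* if $(\mathcal T,B,Q)\in\Gamma$ implies $(\mathcal T,B',Q)\in\Gamma$ whenever there are concept names $Z_1,\dots,Z_r$, with $r\ge0$, such that:

- they do not occur in $(\mathcal T,B,Q)$, and they occur in $B'$ only outside role restrictions;
- $B$ is equivalent to the disjunction of the $2^r$ concepts obtained from $B'$ by replacing each $Z_l$ with $\top$ or $\bot$.

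The closure is *extensional* if it gives the same answer on any two instances whose profiles coincide up to a rank-preserving bijection of defaults.

Forgetting implies LLE, by taking $r=0$. Extensionality implies Forgetting: the $Z_l$ can be interpreted freely, so Lemma 1 gives the two instances the same profile.

**Proposition 1.** *The closures $\mathrm{RC}$, $\mathrm{Sk}$ and $\mathrm{MP}$ are admissible and extensional.*

*Proof.* They are defined from the profile and are contained in $\mathrm{MP}$. For Replication, if $\mathcal C$ is empty, so is $\mathcal C^*$. Otherwise, let $S$ be a base of the replica. By Lemma 3, $S[0]$ is a base of the same kind for $I$; in the case of MP-bases, an improvement of $S[0]$ would improve $S$. Finally, $S[0]\notin\mathcal N$ implies $S\notin\mathcal N^*$. ∎

The benefit of using polynomially many checks is that a closure becomes tractable wherever the underlying reasoning is. We make this property explicit.

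**Definition 7 (Preservation of tractability).** A class of instances is *easy* if, on its members, the ranks can be computed and any check can be answered in polynomial time. A closure *preserves tractability* if, for every easy class, some polynomial-time algorithm decides it on that class.

The algorithm may depend on the class and may inspect its input in any way.

For concrete classes, call *literal* an $\mathcal{EL}_\bot$ concept or the negation of one.

- In an *$\mathcal{EL}_\bot$ instance*, $B$ and all the antecedents of inclusions are $\mathcal{EL}_\bot$ concepts, while $Q$ and all the consequents are literals.
- A *Horn instance* is an $\mathcal{EL}_\bot$ instance without roles, such as $I_0$.
- A *disjunctive $\mathcal{EL}_\bot$ instance* is like an $\mathcal{EL}_\bot$ instance, except that $B$ may be a disjunction of conjunctions of literals.

**Proposition 2.** *(a) The disjunctive $\mathcal{EL}_\bot$ instances form an easy class.*

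*(b) $\mathrm{Sk}$ preserves tractability, and it is in $\Delta_2^p$ on role-free instances.*

*(c) $\mathrm{MP}$ is in coNP on every easy class, and in $\Pi_2^p$ on role-free instances.*

*Proof.* (a) The ranking procedure in [10, Section 2.2] computes the ranks and $\Sigma$ with polynomially many satisfiability tests. Each concerns a concept $C\sqcap\widetilde S$, where $C$ is an antecedent, with respect to the strict inclusions and some inclusions $C'\sqsubseteq\bot$ for antecedents $C'$. By Lemma 1, a check amounts to one similar test for each disjunct of $B$, with a conjunction of literals in place of $C$.

As in [10], replace $\widetilde S$ by a new name $\delta$ and add $\delta\sqcap C\sqsubseteq F$ for each default $\mathbf T(C)\sqsubseteq F$ in $S$. Moving negated consequents to the left gives an $\mathcal{EL}_\bot$ TBox. With respect to such a TBox, a conjunction $X\sqcap\neg X_1\sqcap\dots\sqcap\neg X_r$ is satisfiable exactly when $X$ is satisfiable and is subsumed by no $X_i$, by the canonical model property. These subsumptions are decidable in polynomial time [1].

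(b) The skeptical construction uses linearly many checks. Without roles, the checks and the exceptionality tests are propositional satisfiability tests.

(c) To refute a query, guess $M\in\mathcal N$. It is an MP-base exactly when $M_{\ge j}\cup\{d\}\notin\mathcal C$ for every $j$ and every $d\in\mathcal D_j\setminus M$. This takes linearly many checks. ∎

## 4 A characterization of the skeptical closure

Fix an instance $I=(\mathcal T,B,Q)$ in $\mathrm{MP}\setminus\mathrm{Sk}$. Its size is a constant in all the reductions that follow.

The skeptical base $G$ is in $\mathcal N$, whereas no MP-base is. By Lemma 2(a), there is a critical rank, and by Lemma 2(b) we can fix two distinct alternatives $U_0$ and $U_1$. In a replica, the choice between them in each of the copies $1,\dots,m$ will serve as a Boolean variable. For $\sigma\in\{0,1\}^m$, let
$$X_\sigma=G^*\cup U_{\sigma_1}^1\cup\dots\cup U_{\sigma_m}^m .$$
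Lemmas 2(b) and 3 give two facts:
$$X_\sigma\in\mathcal N^*\ \text{ for every }\sigma; \tag{2}$$
$$\text{no }S\in\mathcal C^*\text{ has }S[i]\supseteq G\cup U_0\cup U_1\text{ for any }i. \tag{3}$$

The next lemma shows that a change confined to a single choice $\sigma$ is enough to destroy the conclusion.

**Lemma 4.** *Let $J$ be an instance whose ranked defaults are identified with those of $I^{[m]}$, and whose families satisfy $\mathcal C'\subseteq\mathcal C^*$ and $\mathcal N'=\mathcal N^*$. Suppose that, for some $\sigma$, every member of $\mathcal C'$ containing $X_\sigma$ is in $\mathcal N^*$. Then $J\notin\mathrm{MP}$.*

*Proof.* By (2), $X_\sigma\in\mathcal N'\subseteq\mathcal C'$. Lemma 2(c), applied to the replica, gives an MP-base of $J$ that contains $X_\sigma$. This base is in $\mathcal N'$ by hypothesis. ∎

Let $\psi(x_1,\dots,x_m,z_1,\dots,z_r)$ be a propositional formula, and let $Y_i$ be the materialization of $U_1^i$. Let $\hat\psi$ be the concept obtained from $\psi$ by substituting $Y_i$ for $x_i$ and a new concept name $Z_l$ for $z_l$. Define
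$$B_\psi=B^*\sqcap(\neg Q^0\sqcup\neg\hat\psi),\qquad I_\psi=(\mathcal T^*,B_\psi,Q^0).$$

**Proposition 3.** *(a) If $\exists x\forall z\,\psi$ is true, then $I_\psi\notin\mathrm{MP}$.*

*(b) If it is false, then $B^*$ is equivalent to the disjunction of the concepts obtained from $B_\psi$ by replacing each $Z_l$ with $\top$ or $\bot$. In particular, for $r=0$, $B^*$ and $B_\psi$ are equivalent.*

*Proof.* (a) The concept $B_\psi$ is subsumed by $B^*$, and $B_\psi\sqcap\neg Q^0$ is equivalent to $B^*\sqcap\neg Q^0$. Thus the families of $I_\psi$ satisfy $\mathcal C'\subseteq\mathcal C^*$ and $\mathcal N'=\mathcal N^*$.

Choose $\sigma$ such that $\forall z\,\psi(\sigma,z)$ holds, and let $S\in\mathcal C'$ contain $X_\sigma$. By Lemma 1, some model of $\Sigma^*$ has an element $e$ in $B_\psi\sqcap\widetilde S$. If $\sigma_i=1$, then $e$ is in $Y_i$. If $\sigma_i=0$, then $e$ is not in $Y_i$, since otherwise Lemma 1 would give $S\cup U_1^i\in\mathcal C^*$, against (3).

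It follows that $e$ is in $\hat\psi$, however the $Z_l$ are interpreted. So $e$ is in $\neg Q^0$, and $S\in\mathcal N^*$. Lemma 4 applies.

(b) Each of the disjuncts is subsumed by $B^*$. Conversely, let $e$ be an instance of $B^*$ in any interpretation, and let $\sigma$ record which $Y_i$ contain $e$. Some assignment $\tau$ to $z$ falsifies $\psi(\sigma,z)$. Then $e$ belongs to the disjunct given by $\tau$. ∎

**Example 2.** For $I_0$, take $U_1=\{d_1,d_3\}$. On the instances of $B^*$, the concept $Y_i$ is equivalent to $\mathit{Young}^i\sqcap\mathit{PayTaxes}^i$. For $r=0$, the premise $B_\psi$ adds to $B^*$ that $\mathit{Young}^0$ fails whenever these $m$ properties form a solution of $\psi$.

If $\psi$ has no solution, nothing has been added, and an admissible closure containing $I_0$ must conclude $\mathit{Young}^0$. If $\psi$ has a solution, some base resolves the $m$ tax conflicts according to it, and the conclusion is unsound.

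We say that $\Gamma$ is hard *on* a class if there is a polynomial many-one reduction to $\Gamma$ whose outputs lie in that class.

**Theorem 1.** *Let $\Gamma$ be an admissible closure containing an instance $I\notin\mathrm{Sk}$.*

*(a) $\Gamma$ is coNP-hard on an easy class.*

*(b) If $I$ is an $\mathcal{EL}_\bot$ instance, then $\Gamma$ is coNP-hard on disjunctive $\mathcal{EL}_\bot$ instances.*

*(c) If $I$ is role-free and $\Gamma$ satisfies Forgetting, then $\Gamma$ is $\Pi_2^p$-hard on role-free instances.*

*Proof.* By Soundness, $I\in\mathrm{MP}\setminus\mathrm{Sk}$, so the construction above applies. The map $\psi\mapsto I_\psi$ is computable in polynomial time, and $I^{[m]}\in\Gamma$ by Replication.

(a) Let $r=0$, and let $\psi$ be in 3-CNF, with no variable repeated in a clause. If $\psi$ is unsatisfiable, Proposition 3(b) and LLE give $I_\psi\in\Gamma$. If it is satisfiable, Proposition 3(a) and Soundness give $I_\psi\notin\Gamma$.

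It remains to see that these instances form an easy class. Their ranks are those of the fixed TBox $\mathcal T$. The concept $B_\psi$ is equivalent to the disjunction of $B^*\sqcap\neg Q^0$ and of one concept for each clause of $\psi$. The concept for a clause is the conjunction of $B^*$ with the at most three concepts $Y_i$ or $\neg Y_i$ that falsify the clause.

Each disjunct is therefore a conjunction, over all $i$, of the $i$-th copy of one of the four fixed concepts
$$B,\qquad B\sqcap\neg Q,\qquad B\sqcap\widetilde{U_1},\qquad B\sqcap\neg\widetilde{U_1}.$$
By Lemma 3(b), compatibility with a disjunct is decided by $m+1$ lookups in a fixed finite table. This answers both kinds of checks in polynomial time.

(b) Here $B^*$ is an $\mathcal{EL}_\bot$ concept and $\neg Q^0$ is equivalent to a literal. The part of each disjunct contributed by a clause is a Boolean combination of boundedly many $\mathcal{EL}_\bot$ concepts. Putting these parts in disjunctive normal form gives a disjunctive $\mathcal{EL}_\bot$ instance of polynomial size. By LLE, membership in $\Gamma$ is unchanged.

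(c) For arbitrary $\psi$, the instance $I_\psi$ is role-free. By Proposition 3, Soundness and Forgetting, it belongs to $\Gamma$ exactly when $\exists x\forall z\,\psi$ is false. ∎

The bounds match those of Proposition 2(c) for the whole MP-closure. We can now state the characterization.

**Theorem 2.** *The skeptical closure is the greatest admissible closure that preserves tractability if and only if $\mathrm P\ne\mathrm{NP}$.*

*Proof.* By Propositions 1 and 2, $\mathrm{Sk}$ is admissible and preserves tractability. If $\mathrm P\ne\mathrm{NP}$, Theorem 1(a) shows that every such closure is contained in it. If $\mathrm P=\mathrm{NP}$, then $\mathrm{MP}$ preserves tractability by Proposition 2(c), and it is strictly larger by Example 1. ∎

## 5 Extensional closures and Horn knowledge bases

The reductions above use disjunction in the query. For extensional closures we can avoid it, because every profile can be reproduced by a Horn instance. The difficulty is to prescribe the ranks and the conflicts independently of each other.

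We identify a set $S\subseteq\mathcal D$ with its characteristic vector. Monotone circuits may use the constants $0$ and $1$.

**Lemma 5.** *Let a finite set $\mathcal D$ be partitioned into nonempty sets $\mathcal D_0,\dots,\mathcal D_{n-1}$. Let $g_1,\dots,g_r$ be monotone circuits with inputs $\mathcal D$, and let $\mathcal F_i=\{S\mid g_i(S)=0\}$. One can construct in polynomial time a Horn TBox and concept names $B_1,\dots,B_r$ such that:*

- *the defaults are indexed by $\mathcal D$, and those indexed by $\mathcal D_j$ have rank $j$;*
- *for nonempty $W\subseteq\{1,\dots,r\}$, the sets compatible with the conjunction of the $B_i$, $i\in W$, are exactly those in $\bigcap_{i\in W}\mathcal F_i$. This remains true if conjuncts $\neg B_i$ with $i\notin W$ are added.*

*Proof.* We use names $A_0,\dots,A_n$ and $P_d$, for $d\in\mathcal D$. The default with index $d\in\mathcal D_j$ is $\mathbf T(A_j)\sqsubseteq P_d$. Let $\Pi_j$ be the conjunction of the $P_d$ with $d\in\mathcal D_j$.

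For $0\le j\le n$, let $g_{i,j}$ be the circuit computing $g_i(S\cup\mathcal D_{\ge j})$. Thus $g_{i,0}\ge\dots\ge g_{i,n}=g_i$. Represent the input $d$ by $P_d$ and every other gate by a new name. Let $O_{i,j}$ represent the output. The strict inclusions are the following:

1. for a gate $L$ with inputs $L',L''$, the inclusion $L'\sqcap L''\sqsubseteq L$ if it is an AND gate, and the inclusions $L'\sqsubseteq L$ and $L''\sqsubseteq L$ if it is an OR gate; for a constant $1$ gate, $\top\sqsubseteq L$;
2. $B_i\sqcap O_{i,j}\sqsubseteq A_j$, for all $i$ and $0\le j\le n$;
3. $A_j\sqsubseteq A_{j-1}$ and $A_j\sqcap\Pi_{j-1}\sqcap\Pi_j\sqsubseteq A_{j+1}$, for $1\le j<n$;
4. $A_n\sqsubseteq\bot$.

There are no roles, so we argue with valuations. When we define a valuation, each gate receives the value computed from the $P_d$, which satisfies the first group of inclusions.

*Ranks.* For $j<n$, make true $A_0,\dots,A_j$ and the $P_d$ with $d\in\mathcal D_j$. Make false the other $A_l$ and $P_d$, and all the $B_i$. No conjunction $\Pi_{l-1}\sqcap\Pi_l$ is true, so this valuation satisfies the strict inclusions. It also satisfies the defaults in $\mathcal D_{\ge j}$. Hence $A_j$ is not exceptional for the strict inclusions together with $\mathcal D_{\ge j}$.

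For $j\ge1$, it is exceptional once $\mathcal D_{j-1}$ is added. Indeed, $A_j$ then gives $A_{j-1}$, $\Pi_{j-1}$ and $\Pi_j$, and hence $A_{j+1}$. Repeating the argument leads to $A_n$ and to a contradiction. By induction on $j$, $E_j$ consists of the strict inclusions and $\mathcal D_{\ge j}$. The ranks are therefore as required.

*Compatible sets.* Suppose that $g_i(S)=0$ for all $i\in W$. Make $B_i$ true exactly for $i\in W$, and $P_d$ true exactly for $d\in S$. Make $A_j$ true exactly when $g_{i,j}(S)=1$ for some $i\in W$.

This valuation satisfies the defaults in $S$ and the second group of inclusions. It satisfies $A_j\sqsubseteq A_{j-1}$ because $g_{i,j-1}\ge g_{i,j}$. If $\Pi_j$ is true, then $\mathcal D_j\subseteq S$ and $g_{i,j+1}(S)=g_{i,j}(S)$, so the rest of the third group holds. Finally, $A_n$ is false. Hence $S$ is compatible.

*Incompatible sets.* Suppose that $g_i(S)=1$, and that a valuation satisfies $B_i$, $\widetilde S$ and the strict inclusions. We show by induction that it satisfies every $A_j$. If $A_0,\dots,A_{j-1}$ are true, then $P_d$ is true for each $d\in S$ of rank below $j$. These defaults, together with $\mathcal D_{\ge j}$, include $S$. By monotonicity, $O_{i,j}$ is true, and so is $A_j$. For $j=n$ this is a contradiction. ∎

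Every family closed under subsets is the zero set of a monotone circuit. Hence any two such families $\mathcal N\subseteq\mathcal C$ form the profile of a Horn instance: take $\mathcal F_1=\mathcal C$, $\mathcal F_2=\mathcal N$ and the query $\mathbf T(B_1)\sqsubseteq\neg B_2$.

**Theorem 3.** *An admissible extensional closure that is not contained in $\mathrm{Sk}$ is coNP-hard on Horn instances and $\Pi_2^p$-hard on role-free instances. Hence, if $\mathrm P\neq\mathrm{NP}$, the skeptical closure is the greatest admissible extensional closure that is polynomial on Horn instances. The same holds with $\mathcal{EL}_\bot$ instances in place of Horn instances.*

*Proof.* Let $\Gamma$ be such a closure, let $I\in\Gamma\setminus\mathrm{Sk}$, and keep the notation of Section 4. Since $I$ is fixed, Lemma 3(b) gives monotone circuits $v$ and $w$ of size $O(m)$ whose zero sets are $\mathcal C^*$ and $\mathcal N^*$.

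Let $\psi(x_1,\dots,x_m)$ be in CNF. Let $t_{i,b}$ be the conjunction of inputs expressing $S[i]\supseteq G\cup U_b$. Replacing each literal $x_i$ by $t_{i,1}$ and each literal $\neg x_i$ by $t_{i,0}$ turns $\psi$ into a monotone circuit $\psi^+$. Apply Lemma 5 to the ranked defaults of $I^{[m]}$ and to
$$g_1=v\vee(w\wedge\psi^+),\qquad g_2=w .$$
Here $\mathcal F_2=\mathcal N^*\subseteq\mathcal F_1\subseteq\mathcal C^*$. With the query $\mathbf T(B_1)\sqsubseteq\neg B_2$, we obtain a Horn instance $J_\psi$ whose families are $\mathcal C'=\mathcal F_1$ and $\mathcal N'=\mathcal N^*$.

Suppose that $\psi$ is unsatisfiable. By (3), $t_{i,0}$ and $t_{i,1}$ are never both true on a set $S\in\mathcal C^*$. So $\psi^+(S)=1$ would give a satisfying assignment of $\psi$. Thus $\psi^+$ vanishes on $\mathcal C^*$, and $J_\psi$ has the profile of $I^{[m]}$. By Replication and extensionality, $J_\psi\in\Gamma$.

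Suppose instead that $\sigma$ satisfies $\psi$. Every $S\supseteq X_\sigma$ has $\psi^+(S)=1$. If such an $S$ is in $\mathcal C'$, then $w(S)=0$, that is, $S\in\mathcal N^*$. By Lemma 4 and Soundness, $J_\psi\notin\Gamma$. This proves coNP-hardness.

For $\Pi_2^p$-hardness, replace $I$ by a Horn instance with the same profile and apply Theorem 1(c). The last two claims follow from Propositions 1 and 2. ∎

As an application, consider the two *relevant closures* of [7]. For $B$ of finite rank $k$, call *conflict* a minimal subset of $\mathcal D$ outside $\mathcal C$. The basic version marks every default that lies in a conflict. The minimal version marks the defaults of lowest rank in each conflict. Both delete marked defaults, by increasing rank, until the remainder is compatible with $B$. They accept the query if the remainder is not in $\mathcal N$, and also if $B$ has infinite rank.

**Corollary 1.** *Both relevant closures are coNP-hard on Horn instances and $\Pi_2^p$-hard on role-free instances.*

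*Proof.* A conflict survives until its lowest rank is processed, so the deleted defaults are the marked ones of rank below $k$. Both closures are extensional. They satisfy Replication, since the conflicts of a replica are the copies of the original ones.

For Soundness, proved in [15] for propositional logic, let a default $d$ of rank $j$ be missing from an MP-base $M$. Then $j<k$, and $M_{\ge j}\cup\{d\}$ contains a conflict in which $d$ has lowest rank. So $d$ is deleted, and the remainder is contained in every MP-base.

Both closures contain $I_0$, and Theorem 3 applies. ∎

The theorem also singles out the rational closure. Recall that it satisfies the rule *Or* [21]: if $(\mathcal T,B,Q)$ and $(\mathcal T,B',Q)$ are accepted, so is $(\mathcal T,B\sqcup B',Q)$.

**Corollary 2.** *An admissible extensional closure that satisfies Or and strictly contains $\mathrm{RC}$ is coNP-hard on Horn instances.*

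*Proof.* Let $\Gamma$ be such a closure, let $I\in\Gamma\setminus\mathrm{RC}$, and let $k$ be the rank of its premise. Then $k\ge1$, since otherwise $\mathcal D$ would be an MP-base in $\mathcal N$. The rational base $H$ of $I^{[1]}$ is in $\mathcal N^*$.

Apply Lemma 5 with $\mathcal F_1=\mathcal C^*$ and $\mathcal F_2=\mathcal N^*$, and let $\mathcal F_3$ consist of the subsets of $H\cup\mathcal D^0_{k-1}$ and the subsets of $H\cup\mathcal D^1_{k-1}$. Put $Q'=\neg(B_1\sqcap B_2)$.

The query $\mathbf T(B_1)\sqsubseteq Q'$ is accepted by Replication and extensionality. The query $\mathbf T(B_3\sqcap\neg B_1)\sqsubseteq Q'$ is accepted because it is in $\mathrm{RC}$. By Or, $\Gamma$ contains an instance with families $\mathcal C^*\cup\mathcal F_3$ and $\mathcal N^*$. In it, each default of rank $k-1$ can be added to $H$, but they cannot all be added together. Its skeptical base is therefore $H\in\mathcal N^*$. So $\Gamma\not\subseteq\mathrm{Sk}$, and Theorem 3 applies. ∎

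## 6 The number of compatibility checks

A *check procedure* is a deterministic algorithm that receives only the number of defaults of each rank, and may ask checks about sets of these numbered defaults. Its running time is unrestricted. The skeptical construction is such a procedure, with linearly many checks. In this model no complexity assumption is needed.

**Theorem 4.** *Suppose that a check procedure decides a closure that satisfies Soundness and Replication and contains an instance $I\notin\mathrm{Sk}$. Then it asks at least $2^m$ checks on $I^{[m]}$, which has $O(m)$ defaults.*

*Proof.* For each $\sigma\in\{0,1\}^m$, the family
$$\mathcal C_\sigma=\mathcal N^*\cup\{S\in\mathcal C^*\mid X_\sigma\not\subseteq S\}$$
is closed under subsets. By Lemma 5, some instance with the ranked defaults of $I^{[m]}$ has the families $\mathcal C_\sigma$ and $\mathcal N^*$. By Lemma 4, the procedure rejects this instance, whereas it accepts $I^{[m]}$.

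The two profiles differ only on members of $\mathcal C^*$ that contain $X_\sigma$. So the run on $I^{[m]}$ must ask about such a set. By (3), the same set cannot serve for two values of $\sigma$. ∎

The skeptical closure was designed to avoid generating alternative bases. For procedures that return a single base, the next result shows that it retains all that can be retained under this constraint. It applies to each individual input and does not use Replication.

**Proposition 4.** *Suppose that a check procedure returns, on every instance, a set of defaults contained in all the MP-bases. If, on an instance with a critical rank, this set contains a default outside $G$, then for every alternative $U$ the procedure has asked about a compatible set containing $G\cup U$.*

*Proof.* Let $d\notin G$ be returned, and let $Y=G\cup U\cup\{d\}$. Suppose that no member of $\mathcal C$ containing $Y$ was asked about. Remove all the supersets of $Y$ from $\mathcal C$ and $\mathcal N$, and realize the resulting profile by Lemma 5. The procedure has the same run on the new instance, so it returns $d$ again.

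However, $Y\setminus\{d\}$ is still compatible and lies between $G$ and $G\cup U$. By Lemma 2(c), it is contained in an MP-base of the new instance. That base does not contain $Y$, so it omits $d$, a contradiction. ∎

## 7 The lexicographic closure and the role of the postulates

The skeptical closure was introduced as an approximation of the lexicographic closure, whereas our Soundness refers to the MP-closure. The difference disappears for closures that attach no weight to the number of times a default is stated. Say that $\Gamma$ satisfies *Repetition* if an accepted instance remains accepted when one of its defaults is listed once more. The skeptical closure satisfies Repetition, because its construction treats all the occurrences of a default alike.

**Proposition 5.** *If $\Gamma\subseteq\mathrm{LC}$ satisfies Repetition, then $\Gamma\subseteq\mathrm{MP}$.*

*Proof.* Suppose that $I\in\Gamma$ has an MP-base $M\in\mathcal N$, and let $N=|\mathcal D|$. Replace each member of $M$ by $N+1$ occurrences of it. The new instance is in $\Gamma$. Its ranks are unchanged, and compatibility depends only on the underlying set of defaults.

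Let $M'$ consist of all the occurrences of the members of $M$. Compare it with a compatible set $S'$, which we may assume to contain all the occurrences of the members of its underlying set $S$. If $S\ne M$, let $j$ be the highest rank at which they differ. Since $S$ is not preferred to $M$, it misses a member of $M_j$. At rank $j$, therefore, $S'$ loses at least $N+1$ occurrences and gains at most $N$.

So $M'$ is a lexicographic base that does not yield the conclusion. This contradicts $\Gamma\subseteq\mathrm{LC}$. ∎

Together with Theorem 2, this gives a characterization that does not mention the MP-closure.

**Corollary 3.** *If $\mathrm P\neq\mathrm{NP}$, the skeptical closure is the greatest subset of the lexicographic closure that satisfies LLE, Replication and Repetition and preserves tractability.*

None of these three postulates can be omitted. Each of the following closures is contained in $\mathrm{LC}$, preserves tractability, strictly contains $\mathrm{Sk}$, and satisfies two of them.

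**Example 3 (Without Replication).** For $t\ge3$, add to $\mathrm{Sk}$ the instances of $\mathrm{MP}$ with at most $t$ syntactically distinct defaults. They include $I_0$ and can be decided with a bounded number of checks. The resulting closure satisfies Soundness, LLE and Repetition. The union of these closures over all $t$ is $\mathrm{MP}$. So, if $\mathrm P\ne\mathrm{NP}$, omitting Replication from Theorem 2 leaves no greatest closure at all.

**Example 4 (Without LLE).** Consider the inclusions of $\mathcal T$, the top-level conjuncts of $B$ (with nested conjunctions flattened), and $Q$. Link two of these items when they share a name. The items connected to $Q$ form an instance, the *module* of $I$. Add to $\mathrm{Sk}$ the instances whose module is in $\mathrm{Sk}$.

Suppose that $\mathcal C\ne\emptyset$. Then $\mathcal T$ has a model, since otherwise $E_\infty=\mathcal T$. By Lemma 3(a), ranks and compatibility are determined separately on the module and on the rest. Hence checks on the module are checks on $I$, and an MP-base of $I$ restricts to an MP-base of the module. The closure is therefore sound and preserves tractability. It satisfies Repetition, and also Replication, since the module of a replica is a copy of the original module.

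To see that it exceeds $\mathrm{Sk}$, add $\mathbf T(\mathit{Bird})\sqsubseteq\mathit{Fly}$ to the TBox of $I_0$ and ask $\mathbf T(\mathit{Student}\sqcap\mathit{Employee}\sqcap\mathit{Bird})\sqsubseteq\mathit{Fly}$.

**Example 5 (Without Repetition).** At the critical rank $c$, form a graph on $V_c$ by joining $d$ and $d'$ when $G\cup\{d,d'\}\notin\mathcal C$. Suppose that each component is a single vertex or a path on three vertices. Let $H$ be $V_c$ without the middle vertices of these paths. Add the instance to $\mathrm{Sk}$ if $G\cup H\in\mathcal C\setminus\mathcal N$.

This closure is extensional and uses quadratically many checks. It satisfies Replication, because the graph of a replica is a disjoint union of copies of the graph.

A lexicographic base of an added instance agrees with $G$ above rank $c$. Its part of rank $c$ is an independent set of size at least $|H|$, and the only such set is $H$. So the closure is contained in $\mathrm{LC}$. It exceeds $\mathrm{Sk}$ on the instance obtained from $I_0$ by listing $d_2$ twice.

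## 8 Conclusions and related work

We have shown that the stopping rule of the skeptical closure is determined by computational requirements. Unless P = NP, no admissible closure that preserves tractability draws a conclusion beyond it. In particular, within this class, the loss of inheritance in Example 1 cannot be repaired.

Lower bounds for individual inference relations are well known. Eiter and Gottlob [12] and Nebel [22] established them for belief base revision. Cayrol, Lagasquie-Schiex and Schiex [11] did so for inference from preferred subbases, including the orderings of Brewka [5] and of Benferhat et al. [2]. Eiter and Lukasiewicz [13] classified several semantics for conditional knowledge bases, including their Horn cases. Rosati [23] proved hardness for repair semantics in $\mathcal{EL}_\bot$.

The use of independent conflicts as Boolean variables comes from this line of work. There, the inference relation is given and the conflicts are designed for it, which leaves open whether another approximation is tractable. Here the closure is arbitrary, and the conflicts are extracted from any one conclusion that it draws beyond the skeptical closure. The step of altering an input only where a formula is satisfied is the one used in analogues of Rice's theorem for circuits [4].

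The MP-closure uses Brewka's ordering on the ranks of the rational closure. In the propositional case, the same ordering underlies system W [18], which Casini, Haldimann and Meyer [6] have extended to description logics. Our results concern the MP-closure as defined by bases in [14].

Some tractable methods do go beyond the skeptical closure. The inheritance-based closure [9] obtains the conclusion of Example 1, as noted in [14], and has a polynomial version for $\mathcal{EL}_\bot$ [10]. It works on a graph built from the syntax of the TBox. By Theorem 3, unless P = NP, any method that obtains this conclusion and is polynomial on Horn instances must give up Soundness, Replication or extensionality. When conflicts have bounded size, as for ABoxes over a fixed DL-Lite TBox, tractable approximations such as the grounded semantics of Bienvenu and Bourgaux [3] are available. Our reductions do not bound the size of conflicts and do not cover that setting.

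For unrestricted $\mathcal{ALC}$ we claim no worst-case separation, since a single check is already ExpTime-hard and the MP-closure remains in ExpTime [14]. We leave open how far extensionality can be weakened in Theorem 3, and whether languages with conflicts of bounded size have a greatest tractable admissible closure of their own.
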